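# An $O(\log r)$ max-flow min-multicut ratio with flows of bounded fractionality in $K_{r,r}$-minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum multicommodity flow in undirected networks that have no $K_{r,r}$ minor and whose capacities are at least 1. Tardos and Vazirani bounded the ratio of minimum multicut to maximum flow in such networks by $O(r^3)$, and Conroy and Filtser obtained the tight bound $O(\log r)$. Both bounds allow the flow to be split arbitrarily finely. We show that the bound $O(\log r)$ still holds when every path must carry a multiple of $1/q$, provided that $q$ exceeds a threshold $2^{O(r^2)}$. More precisely, for $q$ above a threshold $(2^r/\varepsilon)^{O(r)}$, such flows achieve a $1-\varepsilon$ fraction of the maximum flow. Neither threshold depends on the size of the network or on the number of commodities. For fixed $r$ and $\varepsilon$ the flow is found in polynomial time.

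*Keywords:* Analysis of algorithms; multicommodity flow; multicut; graph minors

## 1. Introduction

In the maximum multicommodity flow problem, $k$ source–sink pairs share a capacitated network on $n$ nodes, and the total amount sent between the pairs is to be as large as possible. A *multicut* is an edge set that meets every source–sink path, so its capacity bounds the value of every feasible flow. For a single commodity the theorem of Ford and Fulkerson says two things: this bound is attained, and for integer capacities it is attained by an integral flow. Both statements fail for several commodities. This paper proves an approximate version of both at once for networks with an excluded minor.

Garg, Vazirani and Yannakakis [13] showed that the worst ratio of minimum multicut to maximum flow in general graphs is $\Theta(\log k)$. For graphs with no $K_{r,r}$ minor, Tardos and Vazirani [22] derived the bound $O(r^3)$ from the decomposition theorem of Klein, Plotkin and Rao [15]. Better decompositions reduced this to $O(r^2)$ [12], to $O(r)$ [1], and finally, in the work of Conroy and Filtser [10], to $O(\log r)$. The last bound is tight, since a graph on fewer than $2r$ nodes has no $K_{r,r}$ minor. None of these results limits how finely the flow is split.

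Call a flow *$1/q$-integral* if each path carries a multiple of $1/q$. Up to scaling, this is an integral routing with congestion $q$. For $q=1$ the restriction can cost a factor $\Omega(\sqrt n)$ even in planar graphs [14]. For $q=2$ it costs a polylogarithmic factor in general graphs [9], and no fixed $q$ gives a constant factor there [2]. Constant factors were obtained for planar graphs by Chekuri, Khanna and Shepherd [7] with $q=4$, and by Séguin-Charbonneau and Shepherd [21] with $q=2$. Chekuri, Naves and Shepherd [8] and Ene, Mnich, Pilipczuk and Risteski [11] treated bounded treewidth and clique-sums of graphs of bounded genus, with factors that grow with these parameters. It was conjectured in [8] that $q=2$ gives a constant factor in every proper minor-closed class.

Less is known if only an $\varepsilon$ fraction of the flow may be lost. Randomized rounding [20] achieves this with $q=O(\varepsilon^{-2}\log n)$, and in trees $q=O(1/\varepsilon)$ suffices [16].

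We prove that in a network with no $K_{r,r}$ minor and capacities at least 1, a $1/q$-integral flow achieves a $1-\varepsilon$ fraction of the maximum whenever $q\ge q_0=(2^r/\varepsilon)^{O(r)}$. We know of no published threshold independent of the size of the instance, even for planar graphs. Combined with [10], which we use as a black box, this gives the optimal ratio $O(\log r)$ against flows whose denominator depends on $r$ alone. We make no claim for small $q$, such as $q=2$.

The threshold must depend on both parameters. Dependence on $r$ is forced by [2]. Dependence on $\varepsilon$ is forced by the unit-capacity star with three leaves and a commodity for each pair of leaves: for odd $q$, a $1/q$-integral flow loses at least a $1/(3q)$ fraction of the optimum $3/2$.

## 2. Preliminaries

A *network* is an undirected graph $G=(V,E)$ with positive rational capacities $u(e)$ and pairs of distinct nodes $s_i,t_i$ for $i=1,\dots,k$. A *flow* $f$ is a list of simple source–sink paths $P$ with values $f(P)\ge0$. Its *value* is $|f|=\sum_P f(P)$, and its *load* on an edge is $f(e)=\sum_{P\ni e}f(P)$. It is *feasible* if $f(e)\le u(e)$ for all $e$. Linear programming gives a maximum feasible flow with polynomially many paths. By duality, its value is the minimum of $\sum_e u(e)l(e)$ over lengths $l\ge0$ with $\operatorname{dist}_l(s_i,t_i)\ge1$ for all $i$.

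Throughout, $r\ge2$. Constants hidden by $O(\cdot)$ are absolute, and running times are stated for fixed $r$ and $\varepsilon$. A graph with no $K_{r,r}$ minor has no $K_{2r}$ minor. A node set is *connected* if it induces a connected subgraph.

Besides Menger's theorem we use two classical facts.

- In a directed graph, a single-commodity flow of integer value can be turned into an integral flow of the same value by rounding the flow on each arc up or down.
- A simple graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph (Mader [18]).

The usual proofs of both facts are polynomial algorithms.

For disjoint node sets $X,Y$, let $u(X,Y)$ be the total capacity of the edges between them, and let $d(X)=u(X,V\setminus X)$. Given node weights $w\ge0$, call $X$ *small* if $w(X)\le w(V)/2$. The graph is a *$\phi$-expander for $w$* if $d(X)\ge\phi\,w(X)$ for every small $X$. For an induced subgraph, these notions refer to its own nodes and edges. We allow $\phi>1$.

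Expansion can be tested approximately by the standard argument of [15, 17], which we include for completeness.

**Lemma 2.1.** *There are $\alpha=O(r^3)$ and a polynomial algorithm that, given a capacitated graph with no $K_{r,r}$ minor, weights $w$ and $\phi>0$, either correctly reports that the graph is a $\phi$-expander or returns a small set $X$ with $d(X)<\alpha\phi\,w(X)$.*

**Proof.** We may assume $W=w(V)>0$. If two components have positive weight, return the lighter one. Otherwise restrict attention to the component of weight $W$.

Solve the linear program that minimizes $\sum_e u(e)l(e)$ subject to $l\ge0$ and
$$\sum_{(x,y)\in V^2}w(x)w(y)\operatorname{dist}_l(x,y)\ge W^2,$$
and write the optimum as $\xi W$. If $X$ is small and $w(X)>0$, then length $W/w(X)$ on the edges leaving $X$ is feasible. So the graph is a $\xi$-expander, and we are done if $\xi\ge\phi$.

Suppose $\xi<\phi$. Take the pairs at distance more than $1/4$ as commodities. The algorithm of [22] finds a multicut within a factor $\beta=O(r^3)$ of the maximum flow, hence of capacity at most $4\beta\xi W$. If all the components left by this multicut are small, one of positive weight has $d(X)\le8\beta\xi\,w(X)$.

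Otherwise let $Y$ be the component that is not small. Its nodes are within distance $1/4$ of each other, so the triangle inequality gives $\sum_x w(x)\operatorname{dist}_l(x,Y)\ge3W/8$. The sets $X_t=\{x:\operatorname{dist}_l(x,Y)>t\}$, $t\ge0$, are small. They satisfy $\int d(X_t)\,dt\le\xi W$ and $\int w(X_t)\,dt\ge3W/8$. Hence one of positive weight has $d(X_t)\le\frac83\xi\,w(X_t)$. Take $\alpha=8\beta$. $\square$

## 3. The main theorem

We rely on two results about graphs with an excluded minor. The first is obtained by applying the padded decomposition of [10, Theorem 2] to an optimal dual solution.

**Theorem 3.1** (Conroy and Filtser [10]). *In a network with no $K_h$ minor, one can find in expected polynomial time a multicut whose capacity is $O(\log h)$ times the maximum flow value.*

**Theorem 3.2** (Bourneuf and Pilipczuk [4, Theorem 1.7]). *Let $G$ be a graph with positive edge lengths and no $K_h$ minor, and let $L>\rho>0$. There is a linearly ordered partition of its nodes into parts, each inducing a subgraph of diameter at most $\rho$, with the following property. For every node $x$, at most $c(h,L/\rho)$ parts $Y$ can be reached from $x$ by a path of length at most $L$ that meets no part preceding $Y$. Here*
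$$c(h,t)=\binom{h-2+2\lceil4ht\rceil}{h-1}(12+8t)(h-1).$$

Our result is the following.

**Theorem 3.3.** *For all $r\ge2$ and $0<\varepsilon\le1/2$ there is an integer $q_0(r,\varepsilon)=(2^r/\varepsilon)^{O(r)}$ with the following property. Let $G$ be an undirected network with no $K_{r,r}$ minor and all capacities at least 1, and let $q\ge q_0(r,\varepsilon)$ be an integer. Then one can find in polynomial time a feasible $1/q$-integral flow whose value is at least $1-\varepsilon$ times the maximum flow value.*

*In particular, for $q\ge q_0(r,1/2)=2^{O(r^2)}$, the ratio of minimum multicut to maximum $1/q$-integral flow is $O(\log r)$. A multicut and a $1/q$-integral flow within this factor of each other can be found in expected polynomial time.*

It will follow from a rounding theorem that nearly preserves the load on every edge.

**Theorem 3.4.** *For all $r\ge2$ and $0<\varepsilon\le1/2$ there is $B=(2^r/\varepsilon)^{O(r)}$ with the following property. Given a flow $f$ in a graph with no $K_{r,r}$ minor, one can find in polynomial time an integral flow $f'$ with*
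$$|f'|\ge(1-\varepsilon)|f|\qquad\text{and}\qquad f'(e)\le(1+\varepsilon)f(e)+B\quad\text{for all }e\in E.$$

The plan is as follows. We mark a node on each flow path and group the paths into *bundles* according to the region in which the mark lies. The half-paths of a bundle all lead to one region, so they can be rounded like a single commodity, with constant additive error on each edge. After rounding, the two halves of a path may end at different nodes of the region, and this gap must be closed.

Three lemmas make the plan work. Lemma 3.5 provides regions that are very good expanders for the marks. Lemma 3.6 closes all gaps in such a region with little extra load. Lemma 3.7 chooses the marks so that, after a small part of the flow is discarded, each edge is used by a bounded number of bundles.

The first lemma is an expander decomposition without the logarithmic loss of the usual recursive procedure [5]. A decomposition into well-linked instances that avoids this loss for bounded treewidth appears in [11]. The use of extremal sparse sets is inspired by [7, 8], and the extraction of a $K_{r,r}$ minor from $r$ rounds of cutting by [15].

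**Lemma 3.5.** *Let $D=16\alpha r^23^r$. Given a capacitated graph with no $K_{r,r}$ minor, weights $w$ and $\phi>0$, one can partition $V$ in polynomial time into connected sets, each inducing a $\phi$-expander for $w$, so that the edges between different sets have total capacity at most $D\phi\,w(V)$.*

**Proof.** Put $\theta=D\phi$. It suffices to find one nonempty set $S$ that induces a $\phi$-expander and has $d(S)\le\theta w(S)$, since we can delete it and repeat. At most one component of an expander has positive weight, so splitting $S$ into its components does no harm. We may assume that $G$ is connected.

Let $\theta_i=3^{-i}\theta$. We construct connected sets $V=S_0\supseteq S_1\supseteq\dots\supseteq S_r$, and write $d_i(X)=u(X,S_i\setminus X)$ for $X\subseteq S_i$.

Given $S_{i-1}$, call a nonempty $S\subseteq S_{i-1}$ *admissible* if $d_{i-1}(S)\le\theta_iw(S)$ and $S_{i-1}\setminus S$ is connected or empty. The set $S_{i-1}$ is admissible. Let $S_i$ be an inclusion-minimal admissible set, and let $A_i=S_{i-1}\setminus S_i$. Choose $v_i\in S_i$ adjacent to $A_i$, or arbitrarily if $A_i=\emptyset$.

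The set $S_i$ is connected. This is clear if $A_i=\emptyset$. Otherwise every component of $S_i$ is adjacent to $A_i$, so each has a connected complement in $S_{i-1}$. By averaging, one of them is admissible, and by minimality it equals $S_i$.

We claim that
$$u(X,A_i)\le d_i(X)+\theta_iw(X)\qquad\text{for all }X\subseteq S_i,\tag{1}$$
$$d_{i-1}(X)>\theta_iw(X)\qquad\text{for all nonempty }X\subseteq S_i\setminus\{v_i\}.\tag{2}$$

Both sides of (1) are additive over the components of $X$, and (1) holds for $X=S_i$. So let $X\ne S_i$ be connected and adjacent to $A_i$. Then $A_i\cup X$ is connected, and minimality gives
$$d_{i-1}(S_i)-u(X,A_i)+d_i(X)=d_{i-1}(S_i\setminus X)>\theta_iw(S_i)-\theta_iw(X).$$
Since $d_{i-1}(S_i)\le\theta_iw(S_i)$, inequality (1) follows.

For (2), let $K$ be the component of $S_{i-1}\setminus X$ that contains $A_i\cup\{v_i\}$, and let $X'=S_{i-1}\setminus K$. Then $X\subseteq X'\subsetneq S_i$, and every edge from $K$ to $X'$ ends in $X$. By minimality, $d_{i-1}(X)\ge d_{i-1}(X')>\theta_iw(X')\ge\theta_iw(X)$.

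Minimality is used only to obtain connectivity, (1) and (2). The two inequalities can be tested by minimum cut computations, and the arguments above turn any failure into a smaller admissible set. So suitable sets $S_i$ can be found in polynomial time.

Call a nonempty $X\subseteq S_r$ *sparse* if $d_r(X)\le\theta_rw(X)$. By (1),
$$d_{i-1}(X)=d_i(X)+u(X,A_i)\le2d_i(X)+\theta_iw(X).$$
Downward induction shows that a sparse set satisfies $d_i(X)\le\theta_iw(X)$ for all $i$. In particular $d(X)\le\theta w(X)$, so it remains to find a sparse set that induces a $\phi$-expander.

There do not exist $2r$ disjoint sparse sets. Indeed, every sparse set has a sparse component, so we could take them to be connected. At least $r$ of them avoid $v_1,\dots,v_r$. For each such $X$ and each $i$, (2) gives $u(X,A_i)=d_{i-1}(X)-d_i(X)>0$. These $r$ sets and $A_1,\dots,A_r$ would form a $K_{r,r}$ minor.

Let $W=w(S_r)$. If $W=0$, take $S=S_r$. Otherwise note that $2r\alpha\phi W=\theta_rW/(8r)$, so
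$$\text{every }X\subseteq S_r\text{ with }w(X)\ge W/(8r)\text{ and }d_r(X)\le2r\alpha\phi W\text{ is sparse.}\tag{3}$$
Starting with $j=1$, we maintain a partition of $S_r$ into $j$ parts, each of weight at least $W/(8r)$, with total capacity at most $(j-1)\alpha\phi W$ between parts.

If $j<2r$, let $Y$ be a heaviest part, so that $w(Y)\ge W/(2r)$, and set $Y'=Y$. While $w(Y')>w(Y)/2$, apply Lemma 2.1 to $G[Y']$ and remove the returned set from $Y'$. At all times $u(Y',Y\setminus Y')\le\alpha\phi\,w(Y)$, so every set tested is sparse by (3). If one of them is reported to be a $\phi$-expander, we are done.

Otherwise the loop ends with $w(Y)/4<w(Y')\le w(Y)/2$. Replacing $Y$ by $Y'$ and $Y\setminus Y'$ then gives a valid partition with $j+1$ parts. We cannot reach $j=2r$, because all parts would be sparse by (3). So an expander is found. $\square$

The next lemma follows the scheme of [5]: link the terminals to a highly connected switching structure, and pair them up inside it. Here the structure consists of two families of paths that cross often. They are found by a random choice, in the spirit of the crossing argument of [3].

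**Lemma 3.6.** *There is $R=2^{O(r)}$ with the following property. Let $G$ be a connected multigraph with unit capacities and no $K_{r,r}$ minor. Let $(y_1,y_1'),\dots,(y_N,y_N')$ be pairs of nodes, and let $w(v)$ count the occurrences of $v$ among these $2N$ terminals. If $G$ is a 1-expander for $w$, then all the pairs can be joined by paths so that each edge is used at most $R$ times. The time needed is polynomial in $N$ and the size of $G$.*

**Proof.** Let $W=2N$, $C=2592\,r^816^r$, $R=3C$ and $p=\lfloor W/C\rfloor$. If $p=0$, arbitrary paths will do. Otherwise $p\ge N/C$, so the pairs can be split into at most $C$ batches of at most $p$ pairs each. We route each batch using every edge at most three times.

Put
$$\kappa=18r^4p,\qquad M=2r^4\kappa,\qquad\Sigma=3\cdot4^rM,\qquad\psi=2\Sigma/W.$$
Then $W\ge Cp=8\Sigma^2/M$. Hence
$$\psi w(X)\le\frac{M}{4\Sigma}\,d(X)\le d(X)\qquad\text{for every small }X.\tag{4}$$

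*Targets.* A list of nonempty node sets, with repetitions allowed, is a *target* if it has at least $6p$ members and every small $X$ contains at most $2d(X)$ of them.

The terminals of a batch can be joined by edge-disjoint paths to distinct members of any target. By the max-flow min-cut theorem, it suffices to check that the number of these terminals in any set $X$ is at most $d(X)$ plus the number of members meeting $X$. This holds if $X$ is small, by expansion, and it holds if $d(X)\ge2p$. In the remaining case $V\setminus X$ is small and contains fewer than $4p$ members, so at least $2p$ members meet $X$.

Suppose that some node $v$ satisfies $d(X)+\psi w(X)\ge M$ for all $X\ni v$. By (4), $M$ copies of $\{v\}$ form a target, and each batch can be routed through $v$. So assume from now on that every node $v$ lies in a set $X_v$ with $d(X_v)+\psi w(X_v)<M$.

*Choosing $2r$ connected sets.* Let $a_i=3M\cdot2^{2r-i}$ for $1\le i\le2r$. Then $\sum_{j>i}a_j=a_i-3M$ and $\sum_ja_j<\Sigma$. We construct disjoint connected sets $A_1,\dots,A_{2r}$. Write
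$$V_i=V\setminus(A_1\cup\dots\cup A_{i-1}),\qquad g_i(X)=u(X,V_i\setminus X)+\psi w(X)\quad\text{for }X\subseteq V_i.$$
We require that
$$a_i-M\le g_i(A_i)<a_i,\qquad\text{and}\qquad g_i(A_i)\le g_i(Y)\ \text{ whenever }A_i\subseteq Y\subseteq V_i.\tag{5}$$

At every stage, (5) has two consequences for the sets already built. First, fewer than $\Sigma$ edges in total leave these sets, because each such edge is counted in $g_j(A_j)$ for the first $A_j$ that it touches. Second, each $A_j$ is small, because $\psi w(A_j)<\Sigma=\psi W/2$.

Suppose $A_1,\dots,A_{i-1}$ have been built. If all components of $G[V_i]$ were small, summing the expansion inequality over them and over the $A_j$ would give $W\le2\Sigma$, which is false. So some component $K$ of $G[V_i]$ is not small, and $g_i(K)=\psi w(K)>\Sigma$.

Start with $A=\emptyset$. While $g_i(A)<a_i-M$, choose $v\in K\setminus A$ with $A\cup\{v\}$ connected, and replace $A$ by a minimizer of $g_i$ among the supersets of $A\cup\{v\}$ in $V_i$. This is a minimum cut computation. Since $g_i$ is nonnegative and additive over components, the minimizer can be taken connected, and it then lies in $K$. Each step raises $g_i(A)$ by less than $M$, because $A\cup(X_v\cap V_i)$ is a candidate. The loop ends at the latest when $A=K$, and the final set $A_i=A$ satisfies (5).

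*Paths between the sets.* Let $V^*=V_{2r+1}$. We claim that
$$u(A_i\cup X,\,V^*\setminus X)\ge M\qquad\text{for every }i\text{ and every small }X\subseteq V^*.\tag{6}$$
If not, then $d(X)<M+\Sigma\le2\Sigma$ and $d(A_i)<\Sigma$. By (4), both $\psi w(X)$ and $\psi w(A_i)$ are at most $M/2$. The set $Y=X\cup A_i\cup\dots\cup A_{2r}$ then satisfies
$$g_i(Y)<2M+\sum_{j>i}g_j(A_j)\le a_i-M,$$
contradicting (5).

Fix $i\le r<j$. For every $X\subseteq V^*$, one of $X$ and $V^*\setminus X$ is small. So (6), applied to $A_i$ or to $A_j$, shows that
$$u(A_i,V^*\setminus X)+u(X,V^*\setminus X)+u(X,A_j)\ge M.$$
By Menger's theorem there are $M$ edge-disjoint paths from $A_i$ to $A_j$ whose interiors are nonempty and lie in $V^*$. Let $\mathcal P_{ij}$ be the list of these interiors.

Every sublist of $\mathcal P_{ij}$ with at least $6p$ members is a target. To see this, let $X$ be small and put $X'=X\cap V_{i+1}$. The inequality $g_i(A_i)\le g_i(A_i\cup X')$ and (4) give
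$$u(A_i,X')\le u(X',V_{i+1}\setminus X')+\psi w(X')\le2d(X).$$
Each member contained in $X$ has its own edge between $A_i$ and $X'$, so there are at most $2d(X)$ such members.

*Routing a batch.* Choose one member from each of the $r^2$ lists $\mathcal P_{ij}$, uniformly and independently. Two of the chosen paths always share a node, since otherwise they would form a $K_{r,r}$ minor with $A_1,\dots,A_{2r}$. By the union bound, some two of the lists, say $\mathcal P$ and $\mathcal Q$, have at least $2M^2/r^4$ intersecting pairs. Their bipartite intersection graph has $2M$ vertices and average degree at least $4\kappa$. It therefore has a $\kappa$-connected subgraph $J$.

At least $\kappa\ge6p$ members of $\mathcal P$ belong to $J$, so they form a target. Join the terminals of the batch to distinct members of this target by edge-disjoint paths.

Next we join the corresponding pairs of vertices of $J$, one pair at a time, by disjoint paths of $J$ with at most $8r^4$ inner vertices each. At any time at most $2p+8r^4p\le\kappa/2$ vertices of $J$ are reserved as ends or already used. Of $\kappa$ internally disjoint paths between the current pair, at least $\kappa/2$ have no such vertex in their interior. One of these has at most $2M/(\kappa/2)=8r^4$ inner vertices, as required.

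The members along a path of $J$ have a connected union in $G$, so every pair of the batch is now joined. An edge of $G$ is used at most once by the terminal paths, once by $\mathcal P$ and once by $\mathcal Q$. $\square$

The last lemma assigns to each flow path, fractionally, a *mark* $y$ on the path and a *portal* $z$. The paths through any one node share a bounded supply of portals, and the marks can be joined to their portals with very little load. We pass from short distances to small load by duality, as in Räcke [19].

**Lemma 3.7.** *Let $f$ be a nonzero flow in a graph with no $K_{r,r}$ minor, let $0<\varepsilon,\eta<1$, and put $\sigma=c(2r,1/(\varepsilon\eta))$. One can find in polynomial time nonnegative numbers $\pi(P,y,z)$, for flow paths $P$, $y\in P$ and $z\in V$, and $\nu(x,z)$, for $x,z\in V$, such that:*

*(i) $\sum_{y,z}\pi(P,y,z)\le1$ for every $P$, and $\sum_{P,y,z}f(P)\pi(P,y,z)\ge(1-\varepsilon)|f|$;*

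*(ii) $\sum_y\pi(P,y,z)\le\nu(x,z)$ whenever $x\in P$, and $\sum_z\nu(x,z)\le\sigma$ for every $x$;*

*(iii) the amounts $\sum_Pf(P)\pi(P,y,z)$ can be sent from $y$ to $z$, simultaneously for all $y,z$, with load at most $\eta f(e)$ on every edge $e$.*

**Proof.** The conditions form a linear program of polynomial size, so we only need to prove that it is feasible. Let $\mathcal K\subseteq\mathbb R^E$ consist of the load vectors of all routings, along simple paths, of the amounts in (iii), where $(\pi,\nu)$ ranges over the solutions of (i) and (ii). This set is compact and convex.

Suppose that no vector in $\mathcal K$ is bounded by $\eta f(e)$ in every coordinate $e$. By the separation theorem there are lengths $l\ge0$ with
$$\sum_el(e)\lambda(e)>\eta\sum_el(e)f(e)\qquad\text{for all }\lambda\in\mathcal K.$$
By compactness we may perturb $l$ to be positive. Scale it so that $\sum_el(e)f(e)=|f|$. The flow paths then have average length 1, so those longer than $1/\varepsilon$ carry at most $\varepsilon|f|$ in total.

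Apply Theorem 3.2 with $h=2r$, $L=1/\varepsilon$ and $\rho=\eta$, and fix a node $z_Y$ in each part $Y$. Set $\nu(x,z_Y)=1$ whenever $Y$ can be reached from $x$ as in that theorem. For each flow path $P$ of length at most $L$, let $Y$ be the earliest part in the order that meets $P$. Choose $y\in P\cap Y$ and set $\pi(P,y,z_Y)=1$. All other variables are zero.

Condition (i) holds by the previous paragraph. Condition (ii) holds because $Y$ is reached from every $x\in P$ along $P$ itself. Since $\operatorname{dist}_l(y,z_Y)\le\eta$, routing along shortest paths gives a vector $\lambda\in\mathcal K$ with $\sum_el(e)\lambda(e)\le\eta|f|$. This is a contradiction. $\square$

**Proof of Theorem 3.4.** We obtain value $(1-3\varepsilon)|f|$; replacing $\varepsilon$ by $\varepsilon/3$ then gives the statement. We can keep $\lfloor f(P)\rfloor$ units on each path and round only the remainder. So assume that all $f(P)<1$ and that $f\neq0$. Delete the unused edges, and give every remaining edge the capacity $f(e)$. With $D$ and $R$ from Lemmas 3.5 and 3.6, put
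$$\tau=\frac{\varepsilon}{2R},\qquad\Gamma=\frac D\tau,\qquad\eta=\frac\varepsilon\Gamma,\qquad\delta=\frac{\varepsilon}{1+\Gamma}.$$

*Forming the bundles.* Take $\pi$, $\nu$ and $\sigma$ from Lemma 3.7. Regard each triple $(P,y,z)$ as a *piece* of flow of value $f(P)\pi(P,y,z)$ on the path $P$, with mark $y$ and portal $z$. Let $\omega(y)$ be the total value of the pieces with mark $y$, so that $\omega(V)\le|f|$.

Apply Lemma 3.5 with weights $\omega$ and $\phi=1/\tau$, and call the resulting sets *cells*. The edges between cells have total capacity at most $\Gamma|f|$. We discard pieces in two rounds.

1. Discard every piece whose mark and portal lie in different cells. The routing in (iii) carries the value of these pieces across edges between cells, so at most $\eta\Gamma|f|=\varepsilon|f|$ is lost.

2. For every path $P$ and cell $Z$ with $\sum_{y\in P\cap Z,\,z\in Z}\pi(P,y,z)<\delta$, discard the pieces counted in this sum. The number of cells met by $P$ is at most one more than the number of its edges between cells. So at most $\delta(1+\Gamma)|f|=\varepsilon|f|$ is lost.

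The *bundle* of a cell $Z$ consists of the surviving pieces with mark in $Z$. By (i), the bundles have total value at least $(1-3\varepsilon)|f|$, and their loads on an edge $e$ add up to at most $f(e)$.

If a piece in the bundle of $Z$ passes through a node $x$, then $\sum_{z\in Z}\nu(x,z)\ge\delta$ by (ii) and the second round. Hence *every edge is used by at most $\sigma/\delta$ bundles.*

*Rounding one bundle.* Let the bundle of $Z$ have value $a>0$. Scale it up to value $N=\lceil a\rceil$. This adds less than 1 to the load of any edge, and less than 1 to the total value of the marks in any node set.

Let $T$ be a rooted spanning tree of $G[Z]$. We build a single-commodity flow in four layers, which are copies of $T$, $G$, $G$ and $T$, in this order. Its source is the root in the first layer and its sink is the root in the fourth. A piece on an $s_i$–$t_i$ path $P$ with mark $y$ sends its scaled value as follows:

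- in the first layer, from the root to $y$, and then by an arc to $y$ in the second layer;
- in the second layer, along $P$ to $s_i$, and then by an arc to $t_i$ in the third layer;
- in the third layer, along $P$ to $y$, and then by an arc to $y$ in the fourth layer;
- in the fourth layer, from $y$ to the root.

Cancel opposite flows on each edge within each layer. Round every arc up or down to get an integral flow of value $N$, and decompose it into $N$ paths, ignoring cycles. The $j$th path yields a commodity $i$, nodes $y_j,y_j'\in Z$, a path of $G$ between $s_i$ and $y_j$, and a path of $G$ between $t_i$ and $y_j'$.

These half-paths use only edges of the bundle. On each edge their load exceeds the original load of the bundle by at most 3: one unit for scaling, and one for each copy of $G$. Summing over all bundles, the half-paths have load at most $f(e)+3\sigma/\delta$ on $e$.

*Closing the gaps.* Fix $Z$ again, and let $w(v)$ count the occurrences of $v$ among $y_1,y_1',\dots,y_N,y_N'$. For a nonempty $X\subsetneq Z$, let $d_T(X)\ge1$ be the number of edges of $T$ leaving $X$.

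Rounding changed the flow on each tree edge by less than 1, and did not change the value $N$. By flow conservation in the first and fourth layers,
$$w(X)\le2\bigl(\omega(X)+1+d_T(X)\bigr)\le2\omega(X)+4d_T(X).$$
The same holds for $Z\setminus X$. Since $G[Z]$ is a $(1/\tau)$-expander for $\omega$ under the capacities $f(e)$, we obtain
$$\min\{w(X),w(Z\setminus X)\}\le2\tau\,u(X,Z\setminus X)+4d_T(X).$$

Replace each edge $e$ of $G[Z]$ by $\lceil2\tau f(e)\rceil+4$ parallel unit edges. By the last inequality, the resulting connected multigraph is a 1-expander for $w$. Lemma 3.6 joins every $y_j$ to $y_j'$ inside $Z$, with load at most
$$R\bigl(2\tau f(e)+5\bigr)=\varepsilon f(e)+5R.$$
The cells are disjoint, so each edge receives this load at most once.

Concatenating half-paths and gap paths, and removing cycles, gives at least $(1-3\varepsilon)|f|$ source–sink paths. Their load on $e$ is at most
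$$(1+\varepsilon)f(e)+3\sigma/\delta+5R.$$
Since $D,R=2^{O(r)}$, we have $1/\delta=2^{O(r)}/\varepsilon^2$ and $1/(\varepsilon\eta)=2^{O(r)}/\varepsilon^3$. The formula in Theorem 3.2 now gives $3\sigma/\delta+5R=(2^r/\varepsilon)^{O(r)}$.

It remains to bound the running time. Because all $f(P)<1$, the numbers $N$ and $f(e)$ are at most the number of paths of $f$. So the instances passed to Lemma 3.6 have polynomial size. The rest of the work is one call to Lemma 3.7, one call to Lemma 3.5, and one single-commodity rounding for each cell. $\square$

**Proof of Theorem 3.3.** Let $\gamma=\varepsilon/3$, let $B$ be the constant of Theorem 3.4 for $r$ and $\gamma$, and set $q_0=\lceil B/\gamma\rceil$. Compute a maximum flow $f$, and apply Theorem 3.4 to $(1-2\gamma)qf$. Since $u(e)\ge1$ and $q\ge q_0$, the resulting integral flow $f'$ satisfies
$$f'(e)\le(1+\gamma)(1-2\gamma)\,q\,u(e)+B\le(1-\gamma)\,q\,u(e)+\gamma q\le q\,u(e),$$
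and
$$|f'|\ge(1-\gamma)(1-2\gamma)\,q|f|\ge(1-\varepsilon)\,q|f|.$$
Thus $f'/q$ is the required flow. For the statement on multicuts, take $\varepsilon=1/2$ and apply Theorem 3.1 with $h=2r$. $\square$

Dividing all capacities by $q_0$ turns Theorem 3.3 into a statement about integral flows.

**Corollary 3.8.** *Let $0<\varepsilon\le1/2$. In an undirected network with no $K_{r,r}$ minor and all capacities at least $q_0(r,\varepsilon)$, one can find in polynomial time a feasible integral flow whose value is at least $1-\varepsilon$ times the maximum fractional flow value. In such a network the ratio of minimum multicut to maximum integral flow is $O(\log r)$.*

Planar graphs have no $K_{3,3}$ minor, so the case $r=3$ gives the following.

**Corollary 3.9.** *Let $0<\varepsilon\le1/2$. In undirected planar networks whose capacities all exceed a threshold $\varepsilon^{-O(1)}$, maximum integral multicommodity flow has a polynomial-time $(1-\varepsilon)$-approximation. In each such network, the ratio of minimum multicut to maximum integral flow is at most $1/(1-\varepsilon)$ times the corresponding ratio for fractional flow.*
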